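\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Indirect Standardization Under Unmeasured Confounding:\\ Sharp Nonparametric Identification and Estimation for Provider Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standardized outcome ratios are widely used to evaluate healthcare providers, but their causal interpretation requires every confounder to be measured. We study indirect standardization adjusted for all patient characteristics, measured or not, when patients choose among three or more providers by additive random utility and an instrument shifts the utilities. Our first result determines exactly when this parameter is identified: the support of the instrument must be tropically convex and equal to the closure of its interior. The same condition is necessary and sufficient for identifying the outcome distributions of all complier groups, so it marks how far the local average treatment effect theorem extends to unordered treatments in this model. Arbitrarily small boxes satisfy the condition, while ellipsoids and finite sets do not. Our second result characterizes when root-$n$ estimation is possible and shows that bounded instruments can suffice. With independent, identically distributed instruments and logit preferences, the variance bound grows exponentially in the number of providers for every continuous instrument law but one. The exception corresponds to exponential waiting times, for which we give a doubly robust estimator that needs only two regressions.
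\end{abstract}

\noindent\textbf{Keywords:} indirect standardization; instrumental variables; provider profiling; tropical convexity; unmeasured confounding

\section{Introduction}
To judge a provider by its outcomes is to claim that its patients would have fared differently elsewhere. Two summaries dominate practice. Direct standardization asks how the whole population would fare at a given provider. Indirect standardization asks how the provider's own patients would fare if each were assigned afresh, with the probabilities that apply to patients like them \citep{daignault}. \citet{susmann} showed that the indirect parameter is identified without conditional positivity, and estimated it efficiently. Their analysis, like later work on comparing providers \citep{mcclean}, assumes that all confounders are measured. They single out this assumption as the reason that their results on dialysis facilities cannot be read as strictly causal.

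Instrumental variables are the natural remedy. With two treatments, a monotone instrument identifies the outcome distributions of every complier group, whatever its support \citep{ia,ir}. With several unordered treatments the known results are partial. They cover effects relative to the next best alternative \citep{huv}, certain unions of response types \citep{hp}, and patients at a margin of indifference \citep{lee,mountjoy}. \citet{navjeevan} and \citet{goff} characterize identification in general selection models through spanning conditions, which remain to be solved in each model. Instrumental variable studies of hospital quality have relied on distributional assumptions to extrapolate \citep{geweke,hull}.

In this article we start from a simple observation. A bounded instrument leaves some patients with no chance of attending a given provider, so positivity fails once the unmeasured confounders are conditioned on. This defeats direct standardization, but by the result of \citet{susmann} it does no harm to indirect standardization. We therefore ask when an instrument reveals the indirectly standardized outcome that one would compute if the confounders were observed.

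Our first contribution is a complete answer in the additive random utility model. For three or more providers, the parameter is identified if and only if the support of the instrument is a \emph{tropical body}, a notion defined below. The instrument law may be discrete, singular or continuous, and preferences may depend on potential outcomes in any way. Moreover, if indirect standardization is identified, then so is the outcome distribution of every complier group.

Our second contribution concerns precision. We find the condition under which root-$n$ estimation is possible, verify it for a class of bounded instruments, and show that among independent, identically distributed instruments only the Gumbel law scales to many providers. We then construct cross-fitted estimators.

Several ingredients have antecedents. \citet{lee} and \citet{mountjoy} recover the outcomes of marginal patients by differentiation. \citet{dagsvik} and \citet{depalma} write the probability of moving between two alternatives as an integral along a path of coordinatewise maxima. Our identifying formula combines these ideas and extends them to any number of instrument values. Tropical convexity is developed by \citet{develin} and is applied to mechanism design by \citet{crowell}. The special role of the Gumbel law echoes the characterization of \citet{yellott}. To our knowledge, the necessary and sufficient condition and the results on precision are new.

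Section~\ref{sec:causal} sets out the model and the identification theorem. Section~\ref{sec:eff} studies variance bounds, Section~\ref{sec:est} gives the estimators, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplemental Material.

\section{Causal Framework}\label{sec:causal}
The data are $n$ independent copies of $O=(W,Z,A,Y)$. Here $W$ holds the measured covariates, $A\in\{1,\dots,m\}$ is the provider, $Y\in\{0,1\}$ is the outcome, and $Z\in\RR^m$ is the instrument. The coordinate $Z_a$ measures ease of access to provider $a$, for instance through its waiting time when the patient needs care. Our positive identification results extend to any real outcome by applying them to $\I[Y\le y]$.

\paragraph{Notation} We write $z\vee z'$ for the coordinatewise maximum, $z+t$ for the result of adding the scalar $t$ to each coordinate, $e_a$ for the $a$th unit vector, and $\partial_a$ for $\partial/\partial z_a$. Set
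\[
z\vee_a z'=(z-z_a)\vee(z'-z'_a).
\]
Only differences between coordinates will matter, so we work in the $(m-1)$-dimensional space $\T$ obtained by identifying $z$ with every $z+t$. The smooth, compactly supported functions on $\T$ are denoted by $C_c^\infty$. The norm $\|\cdot\|$ is that of $L_2(P)$.

\subsection{Causal Model}
Each patient has unobserved preferences $U\in\T$ and potential outcomes $Y^1,\dots,Y^m$. The structural equations are
\begin{equation}\label{eq:model}
A^z=\operatorname*{arg\,max}_{b}\,(z_b+U_b),\qquad A=A^Z,\qquad Y=Y^A,
\end{equation}
with ties going to the smallest index. A positive patient-specific coefficient on $z$ is allowed, since it can be absorbed into $U$. For $m=2$, this is the latent index form of instrument monotonicity \citep{vytlacil}.

\begin{assumption}[Exogeneity]\label{a:exo}
$Z\indep(U,Y^1,\dots,Y^m)\mid W$.
\end{assumption}
\begin{assumption}[No ties and integrability]\label{a:ties}
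For $a\ne b$, the law of $U_a-U_b$ given $W$ has no atoms, and $\E|Z_a-Z_b|<\infty$.
\end{assumption}
The dependence between $U$ and the potential outcomes is unrestricted. Patients may select a provider on unmeasured severity, or on how much they stand to gain from it.

\subsection{Causal Estimands}
Let $Z'$ be a fresh draw of the instrument given $W$, and let $\pi_b=P(A=b\mid W,U)$ be the \emph{latent propensity score}. Given $(W,U)$, the provider $A^{Z'}$ is a fresh draw from $\pi=(\pi_1,\dots,\pi_m)$. Define
\begin{equation}\label{eq:theta}
\theta_a=\E\big[Y^{A^{Z'}}\I[A=a]\big]=\sum_{b=1}^m\E[\pi_a\pi_bY^b].
\end{equation}
When $P(A=a)>0$, the observed and the indirectly standardized outcomes of provider $a$ are
\[
\psi_1(a)=\E[Y\mid A=a],\qquad \psi_2(a)=\theta_a/P(A=a).
\]
The excess risk is $\psi_{\mathrm D}=\psi_1-\psi_2$, and the standardized ratio is $\psi_{\mathrm R}=\psi_1/\psi_2$.

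These are the parameters of \citet{susmann} with a complete adjustment set. Indeed, let $L$ be any set of patient characteristics that contains $(W,U)$ and satisfies $Z\indep(L,Y^1,\dots,Y^m)\mid W$. Exchangeability holds given $L$, and $\E[Y\mid L]=\sum_b\pi_b\E[Y^b\mid L]$. Hence
\[
\psi_2(a)=\E\big[\E[Y\mid L]\mid A=a\big]
\]
for every such $L$.

\subsection{Causal Identification}
Here and in Section~\ref{sec:eff} we work within one covariate stratum and suppress $W$. If $\theta_a$ is identified in almost every stratum, it is identified overall by averaging. Let $\nu$ be the law of $Z$ in $\T$, and let $S$ be its support.

A \emph{structure} is a law of $(Z,U,Y^1,\dots,Y^m)$ satisfying Assumptions~\ref{a:exo} and~\ref{a:ties}. A quantity is \emph{identified at} a structure if it takes the same value in all structures with the same observed law. A structure is \emph{rich} if $U$ has a continuous positive density and each $\E[Y^b\mid U=u]$ is continuous with values in $(0,1)$. The usual logit and probit selection models are rich.

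The set $S$ is \emph{tropically convex} if
\[
z\vee(z'+t)\in S\qquad\text{for all } z,z'\in S \text{ and } t\in\RR.
\]
We call it a \emph{tropical body} if it is also the closure of its interior in $\T$.

\begin{theorem}[Sharp identification]\label{thm:id}
Let $m\ge3$, and suppose that $S$ has more than one point. The following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is a tropical body.
\item[(b)] At every structure with instrument law $\nu$, the probabilities
\begin{equation}\label{eq:resp}
P\big(A^{z^1}=a_1,\ \dots,\ A^{z^k}=a_k,\ Y^{a_1}=y\big)
\end{equation}
are identified for all $k$, all $z^1,\dots,z^k\in S$, all providers $a_1,\dots,a_k$ and all $y$.
\item[(c)] At every structure with instrument law $\nu$, the parameters $\theta_1,\dots,\theta_m$ are identified.
\item[(d)] At some rich structure with instrument law $\nu$, the parameters $\theta_1,\dots,\theta_m$ are identified.
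\end{enumerate}
\end{theorem}

For $m=2$, statement (b) holds for every support, as in \citet{ir}. For $m\ge3$, statement (d) shows that when the condition fails, identification fails at every rich structure.

To see where the geometry comes from, put
\[
p_b(z)=P(A^z=b),\qquad M_b(z)=\E\big[Y^b\I[A^z=b]\big].
\]
On $S$, these are the regressions of $\I[A=b]$ and $Y\I[A=b]$ on $Z$. Along a straight line from $z$ to $z'$, a patient may pass through several providers. Along the path $t\mapsto z\vee(z'+t)$, each patient moves at most once, directly from $A^z$ to $A^{z'}$. The flows between providers along this path can therefore be added up. For continuously differentiable $g=(g_1,\dots,g_m)$, define
\begin{equation}\label{eq:G}
\mathcal G_a[g](z,z')=g_a(z\vee_az')-\sum_{b\ne a}\int\I[z_b-z'_b<t<z_a-z'_a]\;\partial_ag_b\big(z\vee(z'+t)\big)\,dt.
\end{equation}
If $M=(M_1,\dots,M_m)$ is continuously differentiable, then
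\begin{equation}\label{eq:formula}
G_a(z,z'):=\E\big[Y^{A^{z'}}\I[A^z=a]\big]=\mathcal G_a[M](z,z'),\qquad \theta_a=\E\,G_a(Z,Z').
\end{equation}
Theorem~\ref{thm:id} itself needs no differentiability.

\begin{corollary}[Other positivity-free parameters]\label{cor:all}
If $S$ is a tropical body, the joint law of $(\pi,A,Y)$ is identified. So is $\E[h(\pi)Y^b]$ for each bounded measurable $h$ that vanishes where $\pi_b=0$.
\end{corollary}
This covers incremental effects \citep{kennedy} and generalized overlap weights \citep{li}, each computed with the unmeasured confounders in the adjustment set.

\paragraph{Provider-specific instruments} A box $\prod_b[l_b,r_b]$ with $l_b<r_b$ is a tropical body, however small it is. For $t\le0$ it contains $z\vee(z'+t)$, and for $t>0$ it contains the equivalent point $(z-t)\vee z'$. In contrast, the directly standardized outcome $\E[Y^a]$ is not identified at any rich structure with bounded $S$, because $\pi_a=0$ on an open set of preferences. For boxes, we need not know how the instrument enters the utilities.

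\begin{corollary}[Unknown utility functions]\label{cor:index}
Suppose that we observe $T=(T_1,\dots,T_m)$ in place of $Z$, and that its support is a compact box with nonempty interior. Consider the model in which $Z_b=v_b(T_b)$ for unknown $C^1$ functions with $v_b'<0$, and each $p_b$ is $C^1$ with $\partial_ap_b<0$ for $a\ne b$. Then $\theta_1,\dots,\theta_m$ and the law of $(\pi,A,Y)$ are identified.
\end{corollary}

\paragraph{Instruments that fail} With $m\ge3$, no nonconstant instrument with finitely many values identifies all of the $\theta_a$. With $m\ge4$, neither do distances from the patient's home in a bounded region, since a Lipschitz image of a compact planar set has empty interior in $\T$. Full dimension and ordinary convexity are not enough either. An ellipsoid has a boundary point $x$ that maximizes $z_1+z_2-2z_3$. For small $\epsilon>0$ it contains $x+\epsilon(e_1-2e_2)$ and $x+\epsilon(e_2-2e_1)$, but not their maximum $x+\epsilon(e_1+e_2)$.

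\paragraph{Local reassignment} If the interior of $S$ has $\nu$-probability one, a modified parameter is always identified. Partition the interior into countably many half-open cubes in the coordinates $z_b-z_m$, and add the label of the cube to $W$. Each conditional support is then a tropical body. The resulting parameter redraws the instrument within its cube.

\section{Efficiency Theory}\label{sec:eff}
Formula \eqref{eq:formula} involves derivatives of regression functions, so it does not by itself give a root-$n$ rate. For $a\ne b$, define a measure on $\T$ by
\[
\omega_{ab}(B)=\E\int\I[Z_b-Z'_b<t<Z_a-Z'_a]\;\I[Z\vee(Z'+t)\in B]\,dt.
\]
It is finite by Assumption~\ref{a:ties}. For a bounded function $g$ with bounded continuous derivatives, set
\[
K_{aa}(g)=\E\,g(Z\vee_aZ'),\qquad K_{ab}(g)=-\int\partial_ag\,d\omega_{ab}\quad(b\ne a).
\]
We call locally $\nu$-integrable functions $\kappa_{a1},\dots,\kappa_{am}$ \emph{standardization weights} for provider $a$ if
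\begin{equation}\label{eq:weights}
K_{ab}(g)=\int\kappa_{ab}\,g\,d\nu\qquad\text{for all $b$ and all }g\in C_c^\infty.
\end{equation}
They depend only on the law of the instrument. Write $V_a=\E[\kappa_{aA}(Z)^2]$, with $V_a=\infty$ if there are no such weights.

\begin{theorem}[Root-$n$ estimation]\label{thm:bound}
Suppose that $\nu$ is known, and fix $a$.
\begin{enumerate}
\item At any structure with $V_a<\infty$, we have $\theta_a=\E[\kappa_{aA}(Z)Y]$. The sample mean of $\kappa_{aA}(Z)Y$ is unbiased and asymptotically normal, with asymptotic variance at most $V_a$.
\item At a rich structure with $\mathrm{Var}(Y\mid A,Z)\ge\sigma_0^2>0$, a regular root-$n$ estimator of $\theta_a$ exists only if $V_a<\infty$. Its asymptotic variance is at least
\[
\E\big[\kappa_{aA}(Z)^2\,\mathrm{Var}(Y\mid A,Z)\big]\ \ge\ \sigma_0^2V_a.
\]
\end{enumerate}
\end{theorem}
Thus $V_a$ gives the best attainable variance up to the factor $\sigma_0^2$. The lower bound also holds when $\nu$ is unknown. The next theorem evaluates $V_a$ when access varies independently across providers.

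\begin{theorem}[Independent instruments]\label{thm:indep}
Let $Z_1,\dots,Z_m$ be independent.
\begin{enumerate}
\item Suppose that each $Z_c$ lies in an interval of length $R$, has a log-concave distribution function, and has a density $f_c$ that is absolutely continuous on $\RR$ with $\int(f_c')^2/f_c\le J$. Then weights exist, with $0\le\kappa_{aa}\le2^m$ and $\|\kappa_{ab}\|\le2^mR\sqrt J$ for $b\ne a$.
\item Suppose that the instruments are Gumbel with a common scale: $Z_c=-\tau\log T_c$, where $\tau>0$ and $T_c$ is exponential with rate $\lambda_c$. Then
\[
\kappa_{ab}=\I[a=b]-1+\frac{m\lambda_aT_a}{\sum_c\lambda_cT_c},
\]
and $V_a\le4$ for every $m$ and every structure.
\item Suppose that the $Z_c$ share a fixed continuous distribution function $F$ with finite mean, and that $p_a(z)=e^{z_a}/\sum_ce^{z_c}$. If $F$ is not Gumbel, there is $c_F>0$ such that $V_a\ge e^{c_Fm}$ for all large $m$.
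\end{enumerate}
\end{theorem}
Part 1 applies, for example, to rescaled $\mathrm{Beta}(3,3)$ instruments. Its bound does not change when all instruments are shrunk by a common factor, and it involves no inverse propensity score. This is the counterpart of the positivity-free bound of \citet{susmann}. Parts 2 and 3 show that the shape of the instrument law becomes decisive when there are many providers.

\section{Estimation}\label{sec:est}
We now restore the covariates, so that $\nu_W$, $\kappa$, $M$ and $G_a$ depend on $W$, and we assume $P(A=a)>0$. All nuisance functions are cross-fitted over a fixed number of folds of comparable size \citep{dml}. Conditions on the estimates are imposed in each fold, and expectations treat the estimates as fixed.

\subsection{One-Step Estimation}
Define
\begin{align*}
\varphi(O)={}&\kappa_{aA}(Z,W)Y-\sum_b\kappa_{ab}(Z,W)M_b(Z,W)\\
&+\int\{G_a(Z,z,W)+G_a(z,Z,W)\}\,\nu_W(dz)-\iint G_a(z,z',W)\,\nu_W(dz)\,\nu_W(dz').
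\end{align*}
Form $\hat\varphi$ by substituting estimates $\hat\nu$, $\hat\kappa$, $\hat M$ and $\hat G_a=\mathcal G_a[\hat M]$, and let
\[
\hat\psi_2(a)=\frac{\sum_i\hat\varphi(O_i)}{\sum_i\I[A_i=a]}.
\]

\begin{theorem}[Expansion and asymptotic normality]\label{thm:onestep}
Suppose that weights exist in almost every stratum, and that all $\kappa_{ab}$ and $\hat\kappa_{ab}$ are in $L_2(P)$. Suppose also that $\hat M$ is bounded with bounded continuous derivatives in $z$, and that $|\hat G_a|\le C$. With $\Delta_W=\hat\nu_W-\nu_W$,
\begin{equation}\label{eq:rem}
\E\hat\varphi-\theta_a=\sum_b\E\big[(\hat\kappa_{ab}-\kappa_{ab})(M_b-\hat M_b)\big]-\E\iint\hat G_a\,d\Delta_W\,d\Delta_W.
\end{equation}
If $\|\hat\varphi-\varphi\|=o_P(1)$ and $\sum_b\|\hat\kappa_{ab}-\kappa_{ab}\|\,\|\hat M_b-M_b\|+\E\|\Delta_W\|_{\mathrm{TV}}^2=o_P(n^{-1/2})$, then
\[
\sqrt n\,\{\hat\psi_2(a)-\psi_2(a)\}\leadsto N\!\left(0,\ \frac{\mathrm{Var}\{\varphi-\psi_2(a)\I[A=a]\}}{P(A=a)^2}\right).
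\]
\end{theorem}

\subsection{Doubly Robust Estimation with Waiting Times}
Suppose that, given $W$, the waiting times $T_1,\dots,T_m$ are independent and exponential with unknown rates $\lambda_b(W)$, as when openings arrive by independent Poisson processes. Take $Z_b=-\log T_b$, so that each patient multiplies each wait by a personal factor $e^{-U_b}$ and chooses the smallest product. Let
\[
\gamma_a(W)=\frac{\E[T_aY\mid W]}{\E[T_a\mid W]}
\]
be the regression of $Y$ on $W$ weighted by $T_a$, and set
\[
\hat\psi_{\mathrm D}(a)=\frac{\sum_i\{1-\hat\lambda_a(W_i)T_{ai}\}\{Y_i-\hat\gamma_a(W_i)\}}{\sum_i\I[A_i=a]}.
\]

\begin{theorem}[Double robustness]\label{thm:dr}
In this setting,
\begin{equation}\label{eq:wait}
\psi_{\mathrm D}(a)=\frac{\E[\{1-\lambda_a(W)T_a\}Y]}{P(A=a)}.
\end{equation}
Suppose that $0\le\hat\gamma_a\le1$ and $0\le\hat\lambda_a/\lambda_a\le C$. Then
\[
\hat\psi_{\mathrm D}(a)-\psi_{\mathrm D}(a)=O_P\big(n^{-1/2}+\|\hat\lambda_a/\lambda_a-1\|\,\|\hat\gamma_a-\gamma_a\|\big).
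\]
If both norms are $o_P(1)$ and their product is $o_P(n^{-1/2})$, the estimator is asymptotically linear with influence function
\[
\frac{(1-\lambda_aT_a)(Y-\gamma_a)-\psi_{\mathrm D}(a)\I[A=a]}{P(A=a)}.
\]
\end{theorem}
The estimator is consistent if either the mean waiting time or the weighted outcome regression is estimated consistently. No choice probabilities are fitted. Once \eqref{eq:wait} is known, the product form of the bias is an instance of the mixed bias property of \citet{rotnitzky}. Inference for $\psi_2=\psi_1-\psi_{\mathrm D}$, and for $\psi_{\mathrm R}$ when $\psi_2>0$, follows by the delta method.

\section{Discussion}\label{sec:disc}
Because indirect standardization needs no positivity, it can be recovered under unmeasured confounding from instruments of arbitrarily narrow range. Theorem~\ref{thm:id} says which instruments will do. Variation in access that is specific to each provider can suffice, whereas distance alone cannot once there are four providers.

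The results have limits. Exogeneity, the exclusion of $Z$ from the outcome equation, and additivity are all substantive assumptions. In particular, waiting times are valid instruments only if neither the wait nor its causes affect the outcome directly. The excess risk reflects only patients who might have gone elsewhere, so it approaches zero as the instrument weakens. Like any indirectly standardized measure, it compares a provider with the alternatives open to its own patients and does not rank providers.

Some questions remain open. The model forces $\partial_ap_b=\partial_bp_a$, and our estimators do not use this restriction, so we do not claim that they are exactly efficient. Our rates take the scale on which the instrument enters the utilities as known, although Corollary~\ref{cor:index} does not. Sharp bounds for supports that are not tropical bodies, and performance in simulations and claims data, are left for future work.

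\appendix
\section*{Supplemental Material}

\section{Identification}
\subsection{Two lemmas}
Fix a provider $b$, and describe a patient by the vector $X=U_b-U$. Since $X_b=0$, we regard its values $x$ as points of $\RR^{m-1}$. Apart from ties, a patient of type $x$ chooses $a$ at $z$ exactly when
\begin{equation}\label{eq:choice}
x\ge z-z_a+x_a\quad\text{coordinatewise}.
\end{equation}
It follows that, apart from ties,
\begin{equation}\label{eq:merge}
A^z=A^{z'}=a\iff A^{z\vee_az'}=a.
\end{equation}

\begin{lemma}\label{lem:path}
Let $q$ be the convolution of a finite signed measure on $\RR^{m-1}$ with a smooth, compactly supported function, and put
\[
g(y)=\int\I[x\ge y-y_b]\,q(x)\,dx.
\]
Let $I$ be a set of providers containing $b$. For each $a\in I$, let $\zeta^a\in\RR^m$ have $\zeta^a_a=0$. Define $y(x_I)=\bigvee_{a\in I}(\zeta^a+x_a)$ and $D=\{x_I:\ x_b=0,\ y_I(x_I)=x_I\}$. Then
\begin{equation}\label{eq:path}
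\int q(x)\prod_{a\in I}\I[x\ge\zeta^a+x_a]\,dx=\int_D\Big(\prod_{a\in I\setminus b}(-\partial_a)\Big)g\,\big(y(x_I)\big)\,dx_{I\setminus b},
\end{equation}
where the right side means $g(\zeta^b)$ if $I=\{b\}$. Moreover, for every $a$,
\begin{equation}\label{eq:K}
\int q(x)\,\pi_a(x)\pi_b(x)\,dx=K_{ab}(g).
\end{equation}
\end{lemma}

\begin{proof}
The function $g$ is smooth and bounded with bounded derivatives, and for $y_b=0$,
\[
\Big(\prod_{a\in I\setminus b}(-\partial_a)\Big)g(y)=\int\I[x_c\ge y_c\text{ for all }c\notin I]\;q(y_{I\setminus b},x_{I^c})\,dx_{I^c}.
\]
These facts are immediate for a translate of the smooth function, with bounds that do not depend on the translation. They persist on integrating against the finite measure.

The product of indicators in \eqref{eq:path} says that $x\ge y(x_I)$. For $a\in I$ we always have $y_a(x_I)\ge x_a$. The condition is therefore that $x_I\in D$ and that $x_c\ge y_c(x_I)$ for $c\notin I$. Fubini's theorem gives \eqref{eq:path}.

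Now take $I=\{a,b\}$ with $a\neq b$, $\zeta^a=z-z_a$ and $\zeta^b=z'-z'_b$, and substitute $t=z_a-z'_b-x_a$. Then $y(x_I)=z\vee(z'+t)$ in $\T$, and $D$ becomes the interval $z_b-z'_b\le t\le z_a-z'_a$. Thus the $q$-mass of $\{A^z=a,A^{z'}=b\}$ is the term of \eqref{eq:G} indexed by $b$, sign included, with $g_b=g$. For $a=b$, the mass is $g(z\vee_bz')$ by \eqref{eq:merge}. Integrating over $\nu\otimes\nu$ gives \eqref{eq:K}.
\end{proof}

To apply the lemma to an arbitrary structure, we \emph{smooth} the structure. That is, we replace $U$ by $U+\epsilon\xi$, where $\xi$ is independent of everything else and has a density in $C_c^\infty$. This replaces $A^z$ by $A^{z+\epsilon\xi}$, and $M_b$ by $M_b^\epsilon(z)=\E M_b(z+\epsilon\xi)$. The measure $P(X\in\cdot\,,Y^b=1)$ then has a density $q$ of the required form, and the corresponding $g$ is $M_b^\epsilon$.

Since there are no ties, for each $z$ we almost surely have $A^{z+e}=A^z$ for all small $e$. Consequently $p_b$, $M_b$ and the probabilities \eqref{eq:resp} are continuous in the instrument values, and their smoothed versions converge to them as $\epsilon\to0$. If $M$ is continuously differentiable, then $M^\epsilon$ and its derivatives converge locally uniformly, and the proof of the lemma gives \eqref{eq:formula}.

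\begin{lemma}\label{lem:pert}
Fix a rich structure and $g_1,\dots,g_m\in C_c^\infty$. For all small $|\epsilon|$, there is a structure with the same law of $(Z,U)$ in which each $M_b$ becomes $M_b+\epsilon g_b$ and each $\theta_a$ becomes $\theta_a+\epsilon\sum_bK_{ab}(g_b)$.
\end{lemma}

\begin{proof}
For each $b$, use the coordinates above. Let $r_b$ be the density of $X$, and put $q_b=\big(\prod_{c\ne b}(-\partial_c)\big)g_b$. Then $q_b$ is smooth and compactly supported, and $\int\I[x\ge y-y_b]q_b(x)\,dx=g_b(y)$. Add $\epsilon q_b/r_b$ to $\E[Y^b\mid X=x]$. By richness, the result lies in $(0,1)$ for small $|\epsilon|$. Draw the potential outcomes independently given $U$, with these means. The change in $M_b$ is $\epsilon g_b$, and the change in $\theta_a$ follows from \eqref{eq:theta} and \eqref{eq:K}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}
By exogeneity and continuity, two structures with the same law of $Z$ have the same observed law exactly when all $p_b$ and $M_b$ agree on $S$.

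\paragraph{(a) implies (b).} Take two structures with the same observed law. Set $b=a_1$ and consider the outcome value $1$. The value $0$ is handled by using $p_b-M_b$ in place of $M_b$.

Suppose first that $z^1,\dots,z^k$ are interior points of $S$. Choose a ball $N$ about zero such that $z^j+N\subseteq S$ for every $j$. For scalars $t_j$ and $e\in N$, tropical convexity gives
\[
\bigvee_j(z^j+t_j)+e=\bigvee_j(z^j+e+t_j)\in S.
\]
Hence, for small $\epsilon$, the two versions of $M_b^\epsilon$ agree near every point of the form $\bigvee_j(z^j+t_j)$.

Let $I=\{a_1,\dots,a_k\}$ and $\zeta^a=\bigvee_{j:a_j=a}(z^j-z^j_a)$. By \eqref{eq:choice}, the smoothed version of \eqref{eq:resp} is the left side of \eqref{eq:path}. The right side evaluates $M_b^\epsilon$ or its derivatives only at points of the form just described. It is therefore the same in both structures. Let $\epsilon\to0$. Finally, the interior is dense in $S$, so continuity extends the equality to all $z^j\in S$.

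\paragraph{(b) implies (c), and (c) implies (d).} We have
\[
\theta_a=\sum_b\iint P(A^{z'}=b,\ A^z=a,\ Y^b=1)\,\nu(dz)\,\nu(dz'),
\]
and rich structures exist for every $\nu$.

\paragraph{(d) implies (a).} If $g$ vanishes on $S$, perturbing a single $M_b$ by $\epsilon g$ leaves the observed law unchanged. By Lemma~\ref{lem:pert}, statement (d) implies that
\begin{equation}\label{eq:star}
K_{ab}(g)=0\quad\text{for all $a,b$ and all $g\in C_c^\infty$ that vanish on $S$.}
\end{equation}
We also have $\omega_{ab}=\omega_{ba}$. To see this, exchange $Z$ with $Z'$ and $t$ with $-t$, and note that $Z'\vee(Z-t)=Z\vee(Z'+t)$ in $\T$.

\emph{Step 1: $S$ is closed under each operation $\vee_c$.} Applying \eqref{eq:star} to $K_{cc}$ and to nonnegative $g$ supported off $S$ shows that $Z\vee_cZ'\in S$ almost surely. The operation is continuous, $S$ is closed, and $(Z,Z')$ has support $S\times S$. The claim follows.

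\emph{Step 2: each $\omega_{ab}$ is concentrated on $S$.} Define the Borel set
\[
E_a=\{x\in\T:\ x-se_a\notin S\text{ for all }s\ge0\}.
\]
Let $C\subseteq E_a$ be compact, and let $r>0$. The compact set $C-[0,r]e_a$ is at positive distance from $S$. If $g\in C_c^\infty$ is supported close enough to $C$, then $g_s(x)=g(x+se_a)$ vanishes on $S$ for all $s\in[0,r]$. By \eqref{eq:star},
\[
\frac{d}{ds}\int g_s\,d\omega_{ab}=-K_{ab}(g_s)=0.
\]
Letting $g$ tend boundedly to the indicator of $C$ gives $\omega_{ab}(C)=\omega_{ab}(C-re_a)$. The right side tends to zero as $r\to\infty$, because the measure is finite. Inner regularity gives $\omega_{ab}(E_a)=0$, and symmetry gives $\omega_{ab}(E_b)=0$.

If $x\notin E_a\cup E_b$, then $x-se_a$ and $x-s'e_b$ lie in $S$ for some $s,s'\ge0$. Since $m\ge3$, there is a third provider $c$. In $\T$,
\[
x=(x-se_a)\vee_c(x-s'e_b),
\]
so $x\in S$ by Step 1.

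\emph{Step 3: $S$ is tropically convex.} Let $z,z'\in S$. For any $a\ne b$,
\begin{equation}\label{eq:supp}
z_b-z'_b<t<z_a-z'_a\quad\Longrightarrow\quad z\vee(z'+t)\in\operatorname{supp}\omega_{ab}.
\end{equation}
Indeed, the inequalities persist near $(z,z',t)$, and every neighborhood of this triple has positive measure under $\nu\otimes\nu\otimes dt$. By Step 2, the point lies in $S$. If no pair $a,b$ satisfies the inequalities, then $t\le\min_c(z_c-z'_c)$ or $t\ge\max_c(z_c-z'_c)$, and the point is $z$ or $z'$.

\emph{Step 4: $S$ is the closure of its interior.} Suppose not, and let $\Omega$ be the complement of that closure. Then $\Omega$ is open and meets $S$. For a partition $\Pi$ of the providers, let $L_\Pi$ be the space of vectors that are constant on each block. Consider the pairs $(x,\Pi)$ such that $x\in S\cap\Omega$ and $x+v\in S$ for all small $v\in L_\Pi$. The one-block partition always qualifies. Choose a pair with the largest number of blocks. Since $x$ is not an interior point, some block contains two distinct providers $a$ and $a'$.

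We claim that $S$ is contained in $x+L_\Pi$ near $x$. Choose $r>0$ such that $\|v\|_\infty<r$ implies $x+v\in\Omega$, and also $x+v\in S$ when $v\in L_\Pi$. Suppose that $x+d\in S$, where $\|d\|_\infty<r/3$ and $d$ is not constant on a block $B$. Let $B_1$ be the set of maximizers of $d$ in $B$. Take $v\in L_\Pi$ equal to $r/2$ off $B$, with its value on $B$ strictly between $\max_{B\setminus B_1}d$ and $\max_Bd$. Put
\[
x^*=(x+v)\vee(x+d)\in S\cap\Omega.
\]
For small $v'\in L_\Pi$ and small $t$, the point $(x+v+v')\vee(x+d+t)$ is in $S$. It equals $x^*+t$ on $B_1$ and $x^*+v'$ elsewhere. Thus $x^*$ qualifies with the partition that splits $B$ into $B_1$ and $B\setminus B_1$. This contradicts maximality and proves the claim.

Take a nonnegative $\chi\in C_c^\infty$ with $\chi(x)>0$, supported in the neighborhood given by the claim, and put
\[
g(y)=\{(y_a-y_{a'})-(x_a-x_{a'})\}\,\chi(y).
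\]
On $S$ we have $g=0$ and $\partial_ag=\chi$. By \eqref{eq:star} and Step 2, $\int\chi\,d\omega_{ab}=0$ for every $b\ne a$.

On the other hand, $S$ has more than one point and is path connected by Step 3. It therefore contains points $z'\ne x$ arbitrarily close to $x$. For such a point there is $b$ with $x_b-z'_b\ne x_a-z'_a$. Take $t$ strictly between these two numbers. By \eqref{eq:supp} and symmetry, $x\vee(z'+t)$ lies in the support of $\omega_{ab}$. When $z'$ is close to $x$, so is this point, and $\chi$ is positive there. Hence $\int\chi\,d\omega_{ab}>0$, a contradiction. \qed

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:all}]
Integrating \eqref{eq:resp} over $\nu^{\otimes k}$ gives $\E\big[\I[A=a_1,Y=y]\prod_{j\ge2}\pi_{a_j}\big]$. Since $\pi$ is bounded, these moments determine the law of $(\pi,A,Y)$. Finally, $\E[h(\pi)Y^b]=\E\big[\I[A=b]\,Yh(\pi)/\pi_b\big]$, with $0/0=0$.
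\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
We use symmetry of cross derivatives, as in \citet{allen}. The vector $p$ is the gradient of $\E[\max_c(z_c+U_c)-\max_cU_c]$, so $\partial_ap_b=\partial_bp_a$. The observed functions $\tilde p_b(t)=P(A=b\mid T=t)$ therefore satisfy
\[
\frac{\partial_a\tilde p_b(t)}{\partial_b\tilde p_a(t)}=\frac{v_a'(t_a)}{v_b'(t_b)}.
\]
If $v^*$ generates the same observed law, then $(v_a^*)'(t_a)/v_a'(t_a)=(v_b^*)'(t_b)/v_b'(t_b)$ throughout the box. Hence $v_b^*=\alpha v_b+\beta_b$ for constants $\alpha>0$ and $\beta_b$. Absorbing these constants into $U$ changes no choice, so we may take $v^*=v$. The support of $Z$ is a box, and Theorem~\ref{thm:id} and Corollary~\ref{cor:all} apply.
\end{proof}

\section{Deriving the Variance Bounds}
\subsection{Proof of Theorem~\ref{thm:bound}}
\emph{Part 1.} Fix $b$, and smooth with a variable $\xi$ such that $\xi_b<\xi_c$ for all $c\ne b$. Then $0\le M_b^\epsilon\le p_b$. Apply \eqref{eq:weights} to $\chi(\cdot/r)M_b^\epsilon$, where $\chi\in C_c^\infty$ equals one near zero, and let $r\to\infty$. The left side converges because $\omega_{ab}$ is finite and $M_b^\epsilon$ has bounded derivatives. The right side converges because $|\kappa_{ab}|p_b$ is $\nu$-integrable. Together with \eqref{eq:K}, this gives
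\[
\E\big[Y^b\I[A^{Z+\epsilon\xi}=a,\ A^{Z'+\epsilon\xi}=b]\big]=K_{ab}(M_b^\epsilon)=\int\kappa_{ab}M_b^\epsilon\,d\nu.
\]
As $\epsilon\to0$, dominated convergence gives $\E[\pi_a\pi_bY^b]=\int\kappa_{ab}M_b\,d\nu$. Sum over $b$ and apply the central limit theorem.

\emph{Part 2.} Write $\sigma_b^2(z)=\mathrm{Var}(Y\mid A=b,Z=z)$. The submodel of Lemma~\ref{lem:pert} adds $\epsilon g_b/p_b$ to $P(Y=1\mid A=b,Z)$ and leaves the law of $(Z,A)$ fixed. Its score is bounded. Its Fisher information, and the derivative of $\theta_a$ along it, are
\[
\mathcal I(g)=\sum_b\int\frac{g_b^2}{p_b\sigma_b^2}\,d\nu,\qquad K(g)=\sum_bK_{ab}(g_b).
\]
Suppose that a regular estimator exists. If $\mathcal I(g)=0$, the observed law does not move, so $K(g)=0$. If $\mathcal I(g)>0$, the convolution theorem \citep[Theorem 8.8]{vdv} says that the limit law of the estimator is $N(0,K(g)^2/\mathcal I(g))$ convolved with another law. A fixed law cannot have normal factors of arbitrarily large variance, since its characteristic function is continuous at zero. Thus $K$ is bounded in the norm $\mathcal I^{1/2}$.

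The functions $p_b\sigma_b^2$ are continuous and positive, so $C_c^\infty$ is dense in $L_2(\nu/(p_b\sigma_b^2))$. The Riesz representation theorem now yields weights satisfying \eqref{eq:weights}, with
\[
\sum_b\int\kappa_{ab}^2\,p_b\sigma_b^2\,d\nu=\sup_g\frac{K(g)^2}{\mathcal I(g)}<\infty.
\]
The variance of the limit law is at least this supremum. \qed

\subsection{Proof of Theorem~\ref{thm:indep}}
\emph{Part 1.} Let $F_c$ be the distribution function of $Z_c$. For $s\ge0$, put
\[
\alpha_c(y)=f_c(y)F_c(y+s),\qquad \beta_c(y)=f_c(y+s)F_c(y).
\]
These are the sub-densities of $Z_c\vee(Z'_c-s)$ on the events that the first or the second argument is larger. Log-concavity gives $\beta_c\le\alpha_c\le f_c$.

By symmetry, $K_{aa}(g)=2\E[\I[Z_a<Z'_a]\,g(Z\vee(Z'-s))]$ with $s=Z'_a-Z_a$. Given $(Z_a,Z'_a)$, coordinate $a$ of this point is $Z_a$, and the others are independent with densities at most $2f_c$. Hence $K_{aa}(g)\le2^m\E g(Z)$ for $g\ge0$, which gives $\kappa_{aa}$.

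For $b\ne a$, only $|t|\le R$ contributes to $\omega_{ab}$. Fix such a $t$ and put $s=|t|$. Represent the point $Z\vee(Z'+t)$ by $Z\vee(Z'-s)$ if $t\le0$, and by $(Z-s)\vee Z'$ otherwise. On the event in the definition of $\omega_{ab}$, its sub-density is a product. Coordinates $a$ and $b$ each contribute one of $\alpha$ and $\beta$, and every other coordinate contributes $\alpha+\beta$.

We have $\sup f_a\le\int|f_a'|\le\sqrt J$. Since $f_a(y+s)F_a(y)\le f_a(y)$, we also have
\[
\int\frac{f_a'(y+s)^2F_a(y)^2}{f_a(y)}\,dy\le\int\frac{f_a'(y+s)^2}{f_a(y+s)}\,dy\le J.
\]
By the product rule, both $\alpha_a'/f_a$ and $\beta_a'/f_a$ have norm at most $2\sqrt J$ in $L_2(f_a)$. The numerators vanish almost everywhere on $\{f_a=0\}$. Integrating by parts in coordinate $a$, applying the Cauchy--Schwarz inequality, and then integrating over $t$, we obtain
\[
|K_{ab}(g)|\le 2R\cdot2\sqrt J\cdot2^{m-2}\,\|g\|.
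\]
The Riesz representation theorem gives $\kappa_{ab}$.

\emph{Part 2.} Given $U$, the chosen provider has the smallest of $m$ independent exponential variables, so $\pi_b=\lambda_be^{U_b/\tau}/\sum_c\lambda_ce^{U_c/\tau}$. The score for $\log\lambda_a$ is $1-\lambda_aT_a$. Differentiating $\pi_b$ in $\log\lambda_a$ gives
\begin{equation}\label{eq:score}
\E\big[(1-\lambda_aT_a)\I[A=b]\mid U\big]=\pi_b(\I[a=b]-\pi_a).
\end{equation}
The sum $\sum_c\lambda_cT_c$ has mean $m$ and is independent of the ratios of the $T_c$, which together with $U$ determine $A$. In \eqref{eq:score} we may therefore replace $\lambda_aT_a$ by $Q=m\lambda_aT_a/\sum_c\lambda_cT_c$. This gives $\E[\kappa_{ab}\I[A=b]\mid U]=\pi_a\pi_b$.

Every $g\in C_c^\infty$ has the form required in Lemma~\ref{lem:path}, as in the proof of Lemma~\ref{lem:pert}. Integrating the last identity against the corresponding $q$ and using \eqref{eq:K} proves \eqref{eq:weights}. Finally, $Q/m$ is $\mathrm{Beta}(1,m-1)$, so $Q$ has mean one and variance $(m-1)/(m+1)$. Since $|\kappa_{aA}|\le1+|Q-1|$, we get $V_a\le4$.

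\emph{Part 3.} For a distribution function $H$, let $\delta(H)=\inf_s\sup_x|H(x)-F(x-s)|$. This is zero only if $H$ is a shift of $F$. Put $H_t(x)=F(x)F(x-t)$. We first show that $\delta(H_t)>0$ for some $t$ in the support of $Z_a-Z'_a$. Since $F$ is continuous, this support contains zero and nonzero points arbitrarily close to zero.

Suppose instead that $\delta(H_t)=0$ throughout the support. At $t=0$ we get $F(x)^2=F(x-s_0)$ with $s_0>0$. Iterating in both directions shows that $0<F<1$ everywhere. Hence $-\log F(x)=e^{-\alpha x}h(x)$, where $\alpha=(\log2)/s_0$ and $h$ is positive, continuous and $s_0$-periodic. For each $t$ in the support there is $s$ such that
\[
h(x)+e^{\alpha t}h(x-t)=e^{\alpha s}h(x-s)\quad\text{for all }x.
\]
Averaging over a period gives $1+e^{\alpha t}=e^{\alpha s}$. If $h$ has a nonzero Fourier coefficient at frequency $k$, comparing moduli gives $|1+e^{\alpha t}e^{-ikt}|=1+e^{\alpha t}$, so $kt\in2\pi\mathbb Z$. Taking $t$ small and nonzero forces $k=0$. Thus $h$ is constant and $F$ is Gumbel, a contradiction.

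Since $t\mapsto\delta(H_t)$ is continuous, there is $\eta>0$ with $\rho=P\{\delta(H_{Z_a-Z'_a})\ge2\eta\}>0$. Let $F_z$ be the empirical distribution function of $(z_c)_{c\ne a}$, and define
\[
B_m=\{z\in\T:\ \delta(F_z)>\eta,\ \ p_a(z)\ge e^{-\eta^2m}\}.
\]
The empirical distribution function of $k$ independent draws is farther than $\eta$ from the truth, in supremum norm, with probability at most $2e^{-2k\eta^2}$ \citep{massart}. Hence $\nu(B_m)\le2e^{-2(m-1)\eta^2}$.

Now represent $Z\vee_aZ'$ by $y=Z\vee(Z'+t)$ with $t=Z_a-Z'_a$. Given $(Z_a,Z'_a)$, its other coordinates are independent draws from $H_t$. The same inequality gives $\liminf_mP\{\delta(F_y)>\eta\}\ge\rho$. Also $p_a(y)\ge m^{-1}\exp\{-\max_c(y_c-y_a)\}$, and this maximum is $o_P(m)$ because $F$ has a finite mean. Therefore $P(Z\vee_aZ'\in B_m)\ge\rho/2$ for large $m$.

If weights exist, this probability equals $\int_{B_m}\kappa_{aa}\,d\nu$. The Cauchy--Schwarz inequality then gives
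\[
V_a\ge\int_{B_m}\kappa_{aa}^2\,p_a\,d\nu\ge\frac{e^{-\eta^2m}\rho^2}{4\nu(B_m)}\ge\frac{\rho^2}{8}\,e^{\eta^2(m-2)}.
\]
If they do not exist, then $V_a=\infty$. \qed

\section{Proofs of Theorems~\ref{thm:onestep} and~\ref{thm:dr}}
We use the following standard fact. Let $\hat\varphi$ be fitted outside a fold. By Chebyshev's inequality given the training data, the average of $\hat\varphi-\varphi$ over the fold differs from its expectation by $O_P(n^{-1/2}\|\hat\varphi-\varphi\|)$.

\begin{proof}[Proof of Theorem~\ref{thm:onestep}]
Condition on $W$. The first two terms of $\hat\varphi$ have mean $\sum_b\int\hat\kappa_{ab}(M_b-\hat M_b)\,d\nu$. By bilinearity, the remaining terms have mean
\[
\iint\hat G_a\,d\nu\,d\nu-\iint\hat G_a\,d\Delta\,d\Delta.
\]
Since the weights are integrable, truncation and mollification extend \eqref{eq:weights} to $\hat M_b$. Thus
\[
\iint\hat G_a\,d\nu\,d\nu=\sum_bK_{ab}(\hat M_b)=\sum_b\int\kappa_{ab}\hat M_b\,d\nu.
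\]
By Theorem~\ref{thm:bound}, the value of $\theta_a$ in the stratum is $\sum_b\int\kappa_{ab}M_b\,d\nu$. Subtracting it and averaging over $W$ proves \eqref{eq:rem}.

Under the rate condition, \eqref{eq:rem} is $o_P(n^{-1/2})$. The function $\varphi$ is square integrable with mean $\theta_a$. By the fact above, the sample mean of $\hat\varphi$ equals that of $\varphi$ up to $o_P(n^{-1/2})$. The central limit theorem and the delta method complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
By exogeneity, \eqref{eq:score} also holds given $(W,U,Y^b)$. Multiply it by $Y^b$, sum over $b$ and take expectations. This gives
\[
\E[(1-\lambda_aT_a)Y]=\E\big[Y\I[A=a]\big]-\theta_a,
\]
which is \eqref{eq:wait}.

Put $\varphi=(1-\lambda_aT_a)(Y-\gamma_a)$, and define $\hat\varphi$ likewise. From $\E[T_a\mid W]=1/\lambda_a$ and $\E[T_aY\mid W]=\gamma_a/\lambda_a$ we obtain $\E\varphi=P(A=a)\psi_{\mathrm D}(a)$ and
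\[
\E[\hat\varphi-\varphi]=\E\big[(1-\hat\lambda_a/\lambda_a)(\gamma_a-\hat\gamma_a)\big].
\]
Since $\lambda_aT_a$ is standard exponential given $W$,
\[
\|\hat\varphi-\varphi\|\le\sqrt2\,\|\hat\lambda_a/\lambda_a-1\|+\|\hat\gamma_a-\gamma_a\|,
\]
and the right side is bounded. Both conclusions follow from the fact above, the Cauchy--Schwarz inequality and the delta method.
\end{proof}

\end{document}
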